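# The efficiency bound for Hawkes processes with unbounded memory is a step function of the moment exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much of the efficiency theory for Hawkes processes survives when the memory is unbounded. We observe a stationary linear univariate process on $[0,T]$ and estimate a functional $\int ah$ of its interaction function $h$, where $a$ has bounded support and bounded variation. Around any bounded, compactly supported $h^0$, we compute the exact local asymptotic minimax variance over perturbations with small supremum norm and small moment of order $\gamma$. It equals the semiparametric bound $V_1$ for $\gamma\ge 1/4$, and a constant $V_n$ for $1/(2n+2)\le\gamma<1/(2n)$. If $h^0\ne0$, the $V_n$ are finite and grow at least geometrically. If $h^0=0$, then $V_2=\infty$. Consequently, for $\gamma<1/4$, no prior has the Bernstein–von Mises property at every smooth parameter with a finite moment of order $\gamma$. Without a moment condition, no estimator is $\sqrt T$-consistent at every smooth parameter.

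**Contents.** 1. Introduction. 2. Semiparametric efficiency bounds. 3. Main results. 4. Discussion. 5. Proofs of Section 2. 6. Proofs of Section 3. 7. Proofs of the technical lemmas. Appendix: Cluster representation.

## 1. Introduction

### 1.1. Hawkes processes and their memory

A linear Hawkes process [14] is a point process $N$ on $\mathbb R$ with predictable intensity
$$\lambda_t=\nu+\int_{-\infty}^{t-}h(t-s)\,dN_s ,$$
where $\nu>0$, $h\ge0$ and $\rho=\int h<1$. Its parameter is $f=(\nu,h)$. Much of the statistical theory assumes that $h$ vanishes outside a known interval $[0,A]$. This is the case for the posterior contraction rates of [8, 26] and for the estimating equations of [7].

Under this assumption, Duverger and Rousseau [9] prove a convolution theorem for smooth functionals of $f$. They also give conditions on random series priors for a semiparametric Bernstein–von Mises (BvM) theorem. In their Section 5, they suggest that these results should extend to $A=+\infty$.

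One obstruction is known for the functional $\rho$. Herrera-Marín [17] shows that slow excitation can be exchanged for immigration, and obtains minimax rates slower than $T^{-1/2}$ for completely monotone kernels with power-law tails. That argument uses the dependence of $\rho$ on the tail of $h$. It does not apply to $\int_0^1h$, which ignores the tail and whose efficiency bound stays finite as $A\to\infty$.

Can this finite bound be attained? If not, what replaces it? We answer these questions locally, on the scale of moment conditions $\int x^\gamma h(x)\,dx<\infty$. This is the scale used in the probabilistic theory, with $\gamma=1$ in [4] and $\gamma=1/2$ in [1].

### 1.2. Our contribution

Let $\psi(f)=\int ah$, where $a$ has bounded support and bounded variation. Let $h^0$ be bounded and compactly supported. We define constants $V_1\le V_2\le\cdots$, where $V_1$ is the limit as $A\to\infty$ of the optimal variance of [9]. Theorem 3.1 gives the local asymptotic minimax variance around $f^0=(\nu^0,h^0)$:

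| Moment exponent $\gamma$ | $[1/4,\infty)$ | $[1/6,1/4)$ | $[1/8,1/6)$ | $\cdots$ | $0$ |
|---|---|---|---|---|---|
| Minimax variance | $V_1$ | $V_2$ | $V_3$ | $\cdots$ | $\infty$ |

If $h^0\ne0$, the local rate remains $T^{-1/2}$ for every $\gamma>0$, but $V_n$ grows at least geometrically. Under weak excitation, each step multiplies the variance by about $\nu^0/\|h^0\|_2^2$. The lower bounds also have consequences at fixed, infinitely differentiable parameters, for every estimator and every prior (Corollary 3.1).

The mechanism is as follows. Add to $h$ a bump of mass $\tau$ at a lag larger than $T$. We call it an *echo*. The points it produces in the observation window have unobserved parents. However, siblings land close together, so groups of $d$ points arrive at a rate of order $\tau^d$ and imitate short-range excitation. The moment condition allows $\tau$ of order $T^{-\gamma}$. Groups of size $d$ therefore become nuisance parameters at the scale $T^{-1/2}$ when $d\gamma<1/2$. These nuisance directions are not generated by the usual tangent space.

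That a finite information bound may be unattainable goes back to Ritov and Bickel [22]; see also [23]. In those works the rate deteriorates below a regularity threshold. Here, for $h^0\neq0$, the rate is preserved and the constant changes infinitely often.

Our lower bound parametrizes the echoes by power sums. This idea comes from overfitted mixtures [6, 16], and we combine it with the van Trees argument [13]. Our estimator uses products of at least $n+1$ residuals. It is an instance of the higher-order Neyman orthogonality of Mackey, Syrgkanis and Zadik [21]; see also [2, 10]. Relatedly, third-order moments are used in [19] to separate Hawkes processes from Cox processes. To match the two bounds, we prove that two families of iterated integrals are biorthogonal and that one of them is complete.

Section 2 introduces the constants $V_n$. Section 3 states the main results, and Section 4 discusses their scope. The proofs occupy Sections 5 to 7. The Appendix collects the facts about clusters that we use.

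### 1.3. Setup and notations

Functions on $[0,\infty)$ are extended by zero. For a function or signed measure $\sigma$ on $[0,\infty)$ and $\gamma\ge0$, put $|\sigma|_\gamma=\int(1+x)^\gamma|\sigma|(dx)$. Put $\|h\|_{(\gamma)}=\|h\|_\infty+|h|_\gamma$ and
$$\mathcal F_\gamma=\{(\nu,h):\ \nu>0,\ h\ge0,\ \rho<1,\ \|h\|_{(\gamma)}<\infty\}.$$
We write $\mathbb P_f$ for the stationary law, $\mu=\nu/(1-\rho)$ for the mean intensity, and $(\mathcal G_t)_{t\in\mathbb R}$ for the internal history.

An estimator is a measurable function of $N|_{[0,T]}$. The past is not observed; by ergodicity, the entire past would determine $f$. Throughout, $\psi(f)=\int ah$, where $a$ has bounded support and bounded variation and $\|a\|_2>0$.

**Assumption (A).** The parameter $f^0=(\nu^0,h^0)$ belongs to $\mathcal F_0$, and $h^0$ vanishes outside $[0,A]$ for some $A<\infty$.

We write $\mathbb P_0,\mathbb E_0,\rho^0,\mu^0$ for the corresponding objects, and
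$$\mathcal U_\gamma(\delta)=\{f\in\mathcal F_\gamma:\ |\nu-\nu^0|+\|h-h^0\|_{(\gamma)}\le\delta\}.$$
The bracket $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product, and $C_c^\infty=C_c^\infty((0,\infty))$. The symbol $\lesssim$ hides a constant independent of $T$.

## 2. Semiparametric efficiency bounds

### 2.1. Two families of iterated integrals

Fix $f\in\mathcal F_0$ and set
$$dM_t=dN_t-\lambda_t\,dt,\qquad dB_t=dM_t/\lambda_t .$$
The second martingale is the inverse-intensity residual of [25]. Let $\Delta_d=\{u_1<\dots<u_d<0\}$. For a bounded kernel $\kappa$ on $\Delta_d$ with bounded support, define
$$I_d(\kappa)=\int_{\Delta_d}\kappa\,dM_{u_1}\cdots dM_{u_d},\qquad J_d(\kappa)=\int_{\Delta_d}\kappa\,dB_{u_1}\cdots dB_{u_d}.$$
For $d=0$, $\kappa$ is a constant and $I_0(\kappa)=J_0(\kappa)=\kappa$. Since $d\langle B\rangle_t=dt/\lambda_t$,
$$\mathbb E_fJ_d(\kappa)^2\le\nu^{-d}\|\kappa\|_2^2, \tag{2.1}$$
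so $J_d$ extends to $L_2(\Delta_d)$. With the convention $u_{d+1}=0$, write
$$[\chi_1,\dots,\chi_d](u)=\prod_{i=1}^d\chi_i(u_{i+1}-u_i).$$
A kernel is *simple* if it is a linear combination of such products, in which each $\chi_i$ has bounded variation and bounded support and vanishes on $(-\infty,0]$.

Let $R=\sum_{k\ge1}h^{*k}$. For $g\in L_1\cap L_\infty$ on $[0,\infty)$, put
$$X_g=\int_{-\infty}^{0-}g(-s)\,dN_s,\qquad G=g+R*g,\qquad b(x)=a(x)-\int h(y)a(x+y)\,dy\quad(x>0).$$
Then $g=G-h*G$ and $\int ag=\langle b,G\rangle$. For $d\ge1$, define $\Gamma_d:L_2(\Delta_d)\to L_2(0,\infty)$ by
$$\langle\Gamma_d\kappa,G\rangle=\mu\,\langle\kappa,[R,\dots,R,G]\rangle\qquad(G\in L_2).$$
In particular, $\Gamma_d[\chi_1,\dots,\chi_d]=\mu\prod_{i<d}\langle\chi_i,R\rangle\,\chi_d$.

**Lemma 2.1.** *Under (A), the following hold at $f^0$.*

1. *$\mathbb E_0[\lambda_0I_d(\kappa)^2]\le C_d\|\kappa\|_2^2$, so $I_d$ extends to $L_2(\Delta_d)$.*
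2. *$\mathbb E_0[I_d(\kappa)J_e(\kappa')]$ equals $\langle\kappa,\kappa'\rangle$ if $d=e$, and $0$ otherwise.*
3. *$\mathbb E_0[I_d(\kappa)X_g]=\langle\Gamma_d\kappa,G\rangle$ for $d\ge1$.*
4. *The variables $I_d(\kappa)$, $d\ge0$, span a dense subspace of $L_2(\mathcal G_{0-},\lambda_0\,d\mathbb P_0)$.*

### 2.2. The sequence of bounds

As in [9], let $\|X\|_L^2=\mathbb E_f[X^2/\lambda_0]$. For $n\ge1$, define $V_n(f)\in(0,\infty]$ by
$$\frac1{V_n(f)}=\inf\Big\{\Big\|X_g+\sum_{d=0}^{n-1}J_d(\kappa_d)\Big\|_L^2:\ g\in C_c^\infty,\ \int ag=1,\ \kappa_d\in L_2(\Delta_d)\Big\}. \tag{2.2}$$
Since $\|X_g\|_L\lesssim\|g\|_1+\|g\|_2$, one may equally use all bounded $g$ with bounded support.

For $n=1$, restricting the support of $g$ to $[0,A']$ gives the optimal variance of [9, Theorem 2.1] in the model with memory $A'$. Thus $V_1(f^0)$ is the increasing limit of these variances as $A'\to\infty$. The term $J_{d-1}$ will arise as the score of immigration in groups of size $d$.

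The next proposition gives a dual formula, from which we build the estimator.

**Proposition 2.1.** *Assume (A), and that $n=1$ or $h^0\ne0$. Then $V_n(f^0)$ is finite and equals the infimum of $\mathbb E_0[\lambda_0\Phi^2]$ over finite sums*
$$\Phi=\sum_{d\ge n}I_d(\kappa_d),\qquad \kappa_d\text{ simple},\qquad\sum_{d\geq n}\Gamma_d\kappa_d=b. \tag{2.3}$$

**Proposition 2.2.** *The function $V_1$ is locally bounded on $\mathcal F_0$. Under (A), the following hold.*

1. *If $h^0=0$, then $V_1(f^0)=\|a\|_2^2$ and $V_n(f^0)=\infty$ for $n\ge2$.*
2. *If $h^0\ne0$, then $V_n(f^0)\ge c\,(\rho^0)^{-n}$ for some $c>0$ and all $n$.*
3. *If $h^0\ne0$, then for each fixed $n$, as $\varepsilon\to0$,*
$$V_n(\nu^0,\varepsilon h^0)\sim\|a\|_2^2\Big(\frac{\nu^0}{\|\varepsilon h^0\|_2^2}\Big)^{n-1}.$$

## 3. Main results

### 3.1. The exact local minimax variance

Set
$$\mathcal R_T(\gamma,\delta)=\inf_{\hat\psi_T}\ \sup_{f\in\mathcal U_\gamma(\delta)}T\,\mathbb E_f\big(\hat\psi_T-\psi(f)\big)^2 .$$

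**Theorem 3.1.** *Assume (A). Let $\gamma>0$, and let $n$ be the smallest positive integer with $(n+1)\gamma\ge1/2$. Then*
$$\lim_{\delta\to0}\liminf_{T\to\infty}\mathcal R_T(\gamma,\delta)=\lim_{\delta\to0}\limsup_{T\to\infty}\mathcal R_T(\gamma,\delta)=V_n(f^0).$$
*For $\gamma=0$, both limits are infinite.*

The lower bound holds in a stronger form, with a bounded loss and smooth perturbations.

**Proposition 3.1.** *Assume (A). Let $n\ge1$ and $\gamma\ge0$, with $n=1$ or $\gamma<1/(2n)$. For all $\Theta,\epsilon>0$, there are parameters $f_{T,\theta}$, $|\theta|\le\Theta$, such that $h_{T,\theta}-h^0\in C_c^\infty$,*
$$\sup_\theta\Big(|\nu_{T,\theta}-\nu^0|+\big|(h_{T,\theta}-h^0)^{(j)}\big|_\gamma\Big)\xrightarrow[T\to\infty]{}0\qquad\text{for every }j\ge0,$$
*and*
$$\liminf_{T\to\infty}\ \inf_{\hat\psi_T}\ \sup_\theta\ \mathbb E_{f_{T,\theta}}\Big[T\big(\hat\psi_T-\psi(f_{T,\theta})\big)^2\wedge4\Theta^2\Big]\ge\Big(\frac1{V_n(f^0)}+\frac{\pi^2}{\Theta^2}+\epsilon\Big)^{-1}.$$

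### 3.2. Consequences for the BvM property

A BvM theorem concerns a fixed parameter, so a minimax bound does not immediately rule it out. The next result does.

Let $\mathcal F_\gamma^\infty$ consist of the $f\in\mathcal F_\gamma$ with $h\in C^\infty([0,\infty))$ and $|h^{(j)}|_\gamma<\infty$ for all $j$. Give it the topology defined by $|\nu|$ and these seminorms. It is relatively open in a closed subset of a Fréchet space, so it is a Baire space.

A prior, possibly depending on $T$, has the *BvM property at $f$* if there are centrings $\tilde\psi_T$ with two properties:

- under $\mathbb P_f$, $\sqrt T(\tilde\psi_T-\psi(f))$ converges in law to $\mathcal N(0,V_1(f))$;
- the posterior law of $\sqrt T(\psi-\tilde\psi_T)$ given $N|_{[0,T]}$ converges weakly, in probability, to the same limit.

**Corollary 3.1.**

1. *Let $\gamma<1/4$. There is a nonempty open set $O\subset\mathcal F_\gamma^\infty$ such that, for every family $(\hat\psi_T)$ of estimators, the set of $f\in O$ at which $\sqrt T(\hat\psi_T-\psi(f))\to\mathcal N(0,V_1(f))$ in law is meagre. In particular, no prior has the BvM property at every $f\in\mathcal F_\gamma^\infty$.*
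2. *For every family of estimators, the set of $f\in\mathcal F_0^\infty$ at which $\hat\psi_T-\psi(f)=O_{\mathbb P_f}(T^{-1/2})$ is meagre.*

## 4. Discussion

An extension of [9] to unbounded memory needs a restriction on the tail, even for smooth kernels and for functionals that involve only short lags. Among moment conditions, order $1/4$ is necessary. At that order, the local minimax variance is already the classical one.

The estimator in our upper bound uses the neighbourhood $\mathcal U_\gamma(\delta)$, including its centre. Its role is to show that the lower bound is exact. We do not construct an adaptive estimator, and we do not prove a BvM theorem for $\gamma\ge1/4$.

For $h^0\neq0$, Proposition 2.2 shows that infinitely many of the inequalities $V_n\le V_{n+1}$ are strict. It also shows that any given finite number of them are strict under sufficiently weak excitation. We do not know whether all are strict at every $h^0\ne0$.

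Finally, we treat only the univariate model, and echoes are not monotone. Our lower bounds therefore do not apply to shape-constrained classes such as that of [17].

## 5. Proofs of Section 2

We drop the superscript $0$ in this section. Convolving $M=(\delta_0-h)*(N-\mu\,dt)$ with $\delta_0+R$ gives
$$X_g=\mu\int g+\int_{-\infty}^{0-}G(-s)\,dM_s,\qquad\lambda_t=\mu+\int_{-\infty}^{t-}R(t-s)\,dM_s .$$
Write $dM=\lambda\,dB$ in the first identity, substitute the second, and repeat. This yields
$$X_g=\mu\int g+\mu\sum_{d=1}^{n-1}J_d([R,\dots,R,G])+Z_n, \tag{5.1}$$
where
$$Z_n=\int_{\Delta_n}[R,\dots,R,G]\,dM_{u_1}dB_{u_2}\cdots dB_{u_n},\qquad\mathbb EZ_n^2\le\mu\Big(\frac{\|R\|_2^2}\nu\Big)^{n-1}\|G\|_2^2 .$$

### 5.1. Proof of Lemma 2.1

Let $\mathcal C$ be a cluster rooted at $0$. Its points lie in $[0,A|\mathcal C|]$. Choose $\alpha,\epsilon_0>0$ such that $c_0=\mathbb E[|\mathcal C|e^{(\alpha A+\epsilon_0)|\mathcal C|}]<\infty$. Put $U_t=\int_{-\infty}^{t-}e^{\alpha(s-t)}dN_s$, so that $\lambda_t\lesssim1+U_t$.

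Suppose $|\vartheta(t)|\le\epsilon e^{\alpha t}1_{t<0}$ with $\epsilon\le\epsilon_0$, and set
$$w(s)=\mathbb E\exp\Big(\sum_{y\in\mathcal C}\vartheta(s+y)\Big)-1 .$$
Then $|w(s)|\le c_0\epsilon e^{\alpha s}1_{s<0}$. The branching property gives $\log(1+w(s))=\vartheta(s)+\int h(y)w(s+y)\,dy$. Hence the stochastic exponential
$$\mathcal E_t=\exp\Big(-\int_{-\infty}^tw\lambda\Big)\prod_{s\in N,\ s<t}(1+w(s))$$
satisfies
$$\mathcal E_0=\exp\Big(\int\vartheta\,dN-\nu\int w\Big). \tag{5.2}$$
The cluster representation gives $\mathbb E\mathcal E_0=1$. In particular, $\mathbb Ee^{\epsilon_0U_0}<\infty$.

*Assertion 1.* Let $\epsilon_d=\epsilon_0(1+c_0)^{-d}$. We prove by induction the stronger bound
$$\mathbb E[e^{\epsilon_dU_0}I_d(\kappa)^2]\lesssim\|\kappa\|_2^2 .$$
The case $d=0$ has just been shown. For $d\geq1$, take $\vartheta(t)=\epsilon_de^{\alpha t}1_{t<0}$. Then $w\ge0$, and $\mathcal E_t\le\exp(c_0\epsilon_d\min(U_t,U_0))$ for $t\le0$. The stochastic exponential is therefore a true martingale. By Girsanov's theorem, $N$ has intensity $(1+w)\lambda$ under $\mathbb Q=\mathcal E_0\mathbb P$.

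Write $I_d(\kappa)=\int Y_s\,dM_s$, where $Y_s$ is the $(d-1)$-fold integral of $\kappa(\cdot,s)$. Split $dM$ into a $\mathbb Q$-martingale and the drift $w\lambda\,ds$. The isometry and the Cauchy–Schwarz inequality give
$$\mathbb E_{\mathbb Q}I_d(\kappa)^2\lesssim\int\mathbb E\big[\mathcal E_s(\lambda_s+\lambda_s^2)Y_s^2\big]ds\lesssim\int\mathbb E\big[e^{\epsilon_{d-1}U_s}Y_s^2\big]ds .$$
By stationarity and induction, this is $\lesssim\|\kappa\|_2^2$. By (5.2), $\mathcal E_0$ is a constant multiple of $e^{\epsilon_dU_0}$, which completes the induction.

*Assertions 2 and 3.* We have $d\langle M,B\rangle_t=dt$. Applying the isometry $\min(d,e)$ times proves assertion 2. The same computation gives $\mathbb E[I_d(\kappa)Z_{d+1}]=0$. Assertion 3 then follows from (5.1) with $n=d+1$.

*Assertion 4.* Let $w_d(u)=w(u_1)\cdots w(u_d)$. Pathwise, $\mathcal E_0=\sum_dI_d(w_d)$, and
$$\sum_d|I_d(w_d)|\le\exp\Big(\int|w|\,(dN+\lambda\,dt)\Big)\le e^{C\epsilon(1+U_0)}.$$
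For small $\epsilon$, the series thus converges in $L_2(\lambda_0d\mathbb P)$. By (5.2), a variable $Y$ orthogonal to all the $I_d$ satisfies $\mathbb E[\lambda_0Ye^{\int\vartheta dN}]=0$ for all such $\vartheta$.

Consider the counts in finitely many bounded subsets of $(-\infty,0)$. Under the finite signed measure $\lambda_0Y\,d\mathbb P$, their joint Laplace transform vanishes near the origin. This measure therefore vanishes on $\mathcal G_{0-}$, and $Y=0$. ∎

### 5.2. Proof of Proposition 2.1

Let $\Phi$ satisfy (2.3), and let $X$ be a competitor in (2.2). Lemma 2.1 gives $\mathbb E[\Phi X]=1$. By the Cauchy–Schwarz inequality,
$$V_n\le\mathbb E[\lambda_0\Phi^2]. \tag{5.3}$$
This does not require the kernels to be simple.

If $h\ne0$, let $\chi$ be the multiple of $1_{(0,A]}$ with $\langle\chi,R\rangle=1$. Define the kernel of order $n$
$$\kappa[r]=\mu^{-1}[\chi,\dots,\chi,r],\qquad\text{so that }\Gamma_n\kappa[r]=r. \tag{5.4}$$
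For $n=1$, no $\chi$ is needed. Taking $\Phi=I_n(\kappa[b])$ shows that $V_n<\infty$.

Consequently, $X_g+\sum_{d<n}J_d(\kappa_d)\mapsto\int ag$ is a well-defined linear form with $\|\cdot\|_L$-norm $\sqrt{V_n}$. Let $X^*$ be its Riesz representer and put $\Phi^*=X^*/\lambda_0$. Then
$$\mathbb E[\lambda_0\Phi^{*2}]=V_n,\qquad\mathbb E[\Phi^*X_g]=\langle b,G\rangle,\qquad\mathbb E[\Phi^*J_d(\kappa)]=0\quad(d<n).$$
By assertions 1 and 4 of Lemma 2.1, some finite sum $\Phi'=\sum_{d\ge0}I_d(\kappa_d)$ with simple kernels lies within $\epsilon$ of $\Phi^*$ in $L_2(\lambda_0d\mathbb P)$. For $d<n$,
$$\|\kappa_d\|_2^2=\mathbb E[(\Phi'-\Phi^*)J_d(\kappa_d)]\le C\epsilon\|\kappa_d\|_2 .$$
Here and below, $C$ depends only on $f$ and $n$. Thus $\Phi''=\sum_{d\ge n}I_d(\kappa_d)$ lies within $C\epsilon$ of $\Phi^*$.

The function $r=b-\sum_{d\ge n}\Gamma_d\kappa_d$ has bounded variation and bounded support. Since $\Phi^*$ and $\Phi''$ are centred,
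$$|\langle r,G\rangle|=\Big|\mathbb E\Big[(\Phi^*-\Phi'')\int G(-s)\,dM_s\Big]\Big|\le C\epsilon\|G\|_2$$
for a dense set of $G$. Hence $\|r\|_2\le C\epsilon$. The variable $\Phi''+I_n(\kappa[r])$ satisfies (2.3) and lies within $C\epsilon$ of $\Phi^*$. ∎

### 5.3. Proof of Proposition 2.2

For any $f\in\mathcal F_0$, the variable $\Phi=\mu^{-1}\int b(-s)\,dM_s$ satisfies $\mathbb E[\Phi(\xi+X_g)]=\int ag$. Thus $V_1\le\mathbb E[\lambda_0\Phi^2]$, which is locally bounded by (A.2). It equals $\|a\|_2^2$ when $h=0$.

Under (A), take $G=b/\|b\|_2^2$ in (5.1). Then $Z_n$ is a competitor in (2.2), so
$$V_n\ge(1-\rho)\,\|b\|_2^2\Big(\frac{\nu}{\|R\|_2^2}\Big)^{n-1}. \tag{5.5}$$
Moreover, $\|b\|_2\ge(1-\rho)\|a\|_2$ and $\|R\|_2\le\|h\|_2/(1-\rho)$. This proves assertion 1 and the lower bound in assertion 3.

For the upper bound in assertion 3, apply (5.3) at $(\nu,\varepsilon h)$ with
$$\Phi=\frac{I_n([h,\dots,h,b])}{\mu\langle h,R\rangle^{n-1}} .$$
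As $\varepsilon\to0$, we have $b\to a$ uniformly and $\langle h,R\rangle\sim\varepsilon\|h\|_2^2$. By (A.3) and the Poisson isometry, $\mathbb E[\lambda_0I_n([h,\dots,h,b])^2]$ tends to $\nu^{n+1}\|h\|_2^{2(n-1)}\|a\|_2^2$. Assertion 3 follows.

For assertion 2, let $\mathcal KY_t=\int^{t-}h(t-s)Y_s\,dN_s/\lambda_s$. Since $\lambda=\nu+\mathcal K\lambda$,
$$\lambda=\sum_{j<k}\mathcal K^j\nu+r^k,\qquad r^k=\mathcal K^k\lambda,\qquad0\le r^k\le\lambda,\qquad\mathbb Er_0^k=\mu\rho^k .$$
Writing $dN/\lambda=dt+dB$, we obtain
$$\Big\|\int^{0-}g(-s)r_s^k\frac{dN_s}{\lambda_s}\Big\|_{L_2(\mathbb P)}\le\|g\|_1\|r_0^k\|_{L_2(\mathbb P)}+\|g\|_2(\mu\rho^k)^{1/2}.$$
With $g=h$, this recursion gives $\|r^k_0\|_{L_2(\mathbb P)}\le C\rho^{k/2}$.

Now fix $g\in C_c^\infty$ with $\int ag=1$. The integral on the left differs from $X_g$ by iterated integrals of order at most $k$ against $dt+dB$. These belong to the span of $J_0,\dots,J_k$. Taking $k=n-1$ gives $1/V_n\le C\rho^{n-1}$. ∎

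## 6. Proofs of Section 3

### 6.1. Proof of Proposition 3.1

For a symmetric translation-invariant function $k$ on $\mathbb R^d$, let $\|k\|_p$ be the norm of $k(\cdot,0)$ in $L_p(\mathbb R^{d-1})$. We identify $k$ with the restriction of $k(\cdot,0)$ to $\Delta_{d-1}$.

**Trees with echoes.** Let $\xi\in\mathbb R$ and $g=g_1-g_2$, with $g_1,g_2\in C_c^\infty$ nonnegative. For $s=(s_1,s_2)\ge0$, put
$$\nu_s=\nu^0+s_1\xi_++s_2\xi_-,\qquad h_s=h^0+s_1g_1+s_2g_2 .$$
Let $\varphi_1,\dots,\varphi_r\in C_c^\infty$ be probability densities. We use $n$ echoes of each shape. They are indexed by $\alpha=(i,j)$, $i\le r$, $j\le n$, and have shapes $\varphi_\alpha=\varphi_i$ and masses $\tau_\alpha\ge0$.

Consider the following branching tree $\mathcal T$. Each vertex has a position $x\ge0$ and a label $v\in\mathbb N^{rn}$, and the root is $(0,0)$. A vertex $(x,v)$ independently produces:

- *ordinary children* $(x+y,v)$, with $y$ Poisson of intensity $h_s$;
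- for each $\alpha$, *echo children* $(x+y,v+e_\alpha)$, with $y$ Poisson of intensity $\tau_\alpha\varphi_\alpha$, where $e_\alpha$ is the $\alpha$th basis vector.

Let $\mathcal Y_v$ be the set of positions of the echo children with label $v$, and let $\mathsf e=\sum_v|\mathcal Y_v|$. With $|\cdot|$ denoting the $\ell_1$ norm on parameters, a change of measure gives
$$\mathbb E_{s,\tau}z^{\mathsf e}=\mathbb E_{s,z\tau}e^{(z-1)|\tau||\mathcal T|}\le C\qquad\text{if }z\ge1\text{ and }|s|+z|\tau|\le c_1, \tag{6.1}$$
for a small constant $c_1>0$. Define a measure on nonempty finite configurations by
$$\Lambda=\nu_s\sum_v\int_{\mathbb R}\mathbb P(x+\mathcal Y_v\in\cdot)\,dx .$$
Let $k_d$ be the density of its $d$th factorial moment measure. Let $\mathbb K$ be the Banach space of sequences $k=(k_d)_{d\ge1}$ with norm
$$\sum_{d\ge1}\frac{2^d}{d!}\|k_d\|_1+\sum_{d\le2n}\|k_d\|_\infty .$$

**Lemma 6.1.**

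1. *Near zero, $k$ is an absolutely convergent power series in $(s,\tau)$ with values in $\mathbb K$. Every term of $k_d$ has degree at least $d$ in $\tau$.*
2. *The part of degree at most $n$ in $\tau$ is a polynomial in the power sums $p_{i,e}=\sum_j\tau_{i,j}^e$, $e\le n$. At $s=0$, the coefficient $K^e[\varphi_i]$ of the monomial $p_{i,e}$ does not depend on the other shapes, and its components of order $d>e$ vanish.*
3. *As $\varphi$ and $e\le n$ vary, the $K^e[\varphi]$ span a dense subspace of $\bigoplus_{d\le n}L_2(\Delta_{d-1})$.*

*Proof.* Take $d$ distinct echo children with the same label. None is an ancestor of another, because labels increase along echo edges. Apply the Mecke formula [20] generation by generation, as in the tree expansions of [18]. This expresses $k_d$ as $\nu_s$ times a sum, over rooted trees with $d$ labelled leaves, of integrals of products of edge kernels. Each leaf has an echo edge.

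The coefficients are therefore nonnegative, and their degree in $\tau$ is at least $d$. Each coefficient is smoothed by a density $\varphi_i$ in every coordinate, so its supremum norm is at most $C^d$ times its $L_1$ norm. Finally,
$$\sum_d\frac{2^d}{d!}\|k_d\|_1=\nu_s\,\mathbb E\sum_v\big(3^{|\mathcal Y_v|}-1\big)\le\nu_s\,\mathbb E3^{\mathsf e},$$
which is finite by (6.1). This proves assertion 1.

The series is symmetric in $\tau_{i,1},\dots,\tau_{i,n}$ for each $i$, and the power sums freely generate the symmetric polynomials. Setting the masses of the other shapes to zero shows that $K^e[\varphi_i]$ does not depend on them. This proves assertion 2.

Consider the terms of $k_e$ of degree exactly $e$ in $\tau$. The only echo edges are then those of the leaves. They all have the same index $\alpha$, since the labels agree. Their parents form an arbitrary $e$-tuple, with repetitions allowed, in the ordinary cluster of the root. Thus, with $c_e$ as in (A.1),
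$$\langle\kappa,K^e_e[\varphi]\rangle=\iint\kappa(x+y)\prod_{i\le e}\varphi(x_i)\,dx\,c_e(dy) \tag{6.2}$$
for symmetric translation-invariant $\kappa$, the inner product being taken on $\mathbb R^{e-1}$.

Suppose that $(\kappa_1,\dots,\kappa_n)$ is orthogonal to all the $K^e[\varphi]$, and that $\kappa_d=0$ for $d<e$. Then (6.2) vanishes for $\kappa=\kappa_e$ and all $\varphi$. By polarization and translation invariance,
$$\int\kappa_e(x+y)\,c_e(dy)=0\qquad\text{for almost every }x .$$
This is a convolution on $\mathbb R^{e-1}$ with a nonzero positive measure having exponential tails. The Fourier transform of that measure is real analytic, hence nonzero almost everywhere. So $\kappa_e=0$, and induction on $e$ proves assertion 3. ∎

**The submodel.** By Lemma 6.1 and (2.1), we can choose $\xi$, $g$ with $\int ag=1$, shapes $\varphi_i$, and a linear combination $K=\sum_{i,e}\beta_{i,e}K^e[\varphi_i]$ such that
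$$X=\xi+X_g+\sum_{d=1}^nJ_{d-1}(K_d)\qquad\text{satisfies}\qquad\|X\|_L^2\le V_n(f^0)^{-1}+\epsilon .$$
If $n=1$, we take $r=0$ and $K=0$.

Let $\eta=T^{-1/(2n)}\log T$. For $|\theta|\le\Theta$, set $s_1=\sqrt\eta+\theta/\sqrt T$ and $s_2=\sqrt\eta-\theta/\sqrt T$. Define $\tau(\theta)$ by
$$p_{i,e}=\eta^e\sum_{j=1}^nj^e+\frac{\theta\beta_{i,e}}{\sqrt T},\qquad e=1,\dots,n .$$
The power sums have an invertible Vandermonde Jacobian at $(1,\dots,n)$, and $T^{-1/2}\eta^{-n}\to0$. The inverse function theorem therefore gives a smooth solution with
$$\tau_{i,j}=\eta(j+o(1)),\qquad|\partial_\theta\tau|\lesssim\eta^{1-n}T^{-1/2}.$$
Along this path, the part of $k$ of degree at least $q$ in $\tau$ has derivative $O(\eta^{q-n}T^{-1/2})$ in $\mathbb K$. We use this with $q=n+1$ and with $q=2n+1$. Together with Lemma 6.1, it gives, uniformly in $\theta$,
$$\sqrt T\,\partial_\theta k\to K\ \text{ in }\mathbb K,\qquad\sum_{d>2n}\frac{2^d}{d!}\|\partial_\theta k_d\|_1=o(1/T). \tag{6.3}$$

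Number the indices $\alpha$ from $1$ to $rn$, and put $D_\alpha=4T(2n+1)^\alpha$. Define
$$f_{T,\theta}=\Big(\nu_s,\ h_s+\sum_\alpha\tau_\alpha\varphi_\alpha(\cdot-D_\alpha)\Big).$$
If $n\geq2$, the echoes contribute $O(\eta T^\gamma)=o(1)$ to each seminorm in the proposition. The other terms contribute $O(\sqrt\eta)$. For large $T$,
$$\psi(f_{T,\theta})=\psi(f_{T,0})+\theta/\sqrt T .$$

Let $W=[-\sqrt T,T]$. Let $N^\circ$ be the Hawkes process with parameter $(\nu_s,h_s)$ started empty at $-\sqrt T$. Independently, let $Y$ be the restriction to $W$ of the superposition of a Poisson process of configurations with intensity $\Lambda$. Attach an independent $h_s$-cluster to each point of $Y$, and call the result $N'$. We write $\mathbb E_\theta$ for expectation in this model.

**Lemma 6.2.** *On $[0,T]$, the total variation distance between $\mathbb P_{f_{T,\theta}}$ and the law of $N^\circ+N'$ tends to zero, uniformly in $\theta$.*

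*Proof.* A cluster under $f_{T,\theta}$ is obtained from $\mathcal T$ by placing each vertex $(x,v)$ at $x+v\cdot D$.

Consider a point of $[0,T]$ that does not descend through ordinary edges from an immigrant or echo child lying in $W$. Its last $c\sqrt T$ ancestral edges are ordinary, for some $c>0$. The expected number of such points is $O(T(\int h_s)^{c\sqrt T})=o(1)$.

Since $D_\alpha>|W|$, the echo children in $W$ have parents before $W$. They are thus independent of the immigrants in $W$, and all these points receive independent ordinary clusters. It remains to compare the echo children in $W$ with $Y$. Both are superpositions of Poisson processes of nonempty configurations in $W$. Their distance is at most the total variation norm of the difference of the two intensities.

Call $\mathcal T$ good if $\mathsf e\le2n$ and all positions are at most $T$. In a good tree, distinct labels satisfy
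$$|(v-v')\cdot D|\ge4T>|W|+T .$$
At most one label is then visible in $W$, so a good tree contributes equally to the two intensities. Any tree contributes mass at most $\nu_s|W|\mathsf e$ to either.

By (6.1) with $z\asymp1/\eta$, we have $\mathbb E[\mathsf e1_{\mathsf e>2n}]\lesssim\eta^{2n+1}=o(1/T)$. A position above $T$ forces $|\mathcal T|\gtrsim T$, and such trees make an exponentially small contribution. ∎

**Lemma 6.3.** *There are centred variables $S_\theta$ with $\mathbb E_\theta S_\theta^2\to\|X\|_L^2$ such that, for every bounded function $F$ of $(N^\circ+N')|_{[0,T]}$,*
$$\partial_\theta\mathbb E_\theta F=\mathbb E_\theta[FS_\theta]+o(1)\|F\|_\infty .$$
*The limits are uniform in $\theta$ and $F$.*

*Proof.* The parameter acts on $N^\circ$, on the clusters attached to $Y$, and on $Y$. We differentiate these three factors separately. Let $\lambda^\circ$ and $B^\circ$ be associated with $N^\circ$.

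The likelihood of $N^\circ$ on $W$ has score
$$S_1=\frac1{\sqrt T}\int_W\Big(\xi+\int^{t-}g(t-u)\,dN_u^\circ\Big)dB_t^\circ .$$

The score $S_2$ of the complete clusters attached to $Y$ is a sum of centred, orthogonal Poisson scores, one for each vertex. Each has variance $T^{-1}\int g^2/h_s\lesssim T^{-1}\eta^{-1/2}$. The expected number of vertices is $O(T\eta)$, so $\mathbb E_\theta S_2^2\lesssim\sqrt\eta$.

For the third factor, inclusion–exclusion shows that the measure induced by $\Lambda$ on nonempty configurations in $W$ is a bounded linear function of $k\in\mathbb K$. It is therefore continuously differentiable in total variation. Differentiate the compound Poisson law of $Y$ and use inclusion–exclusion again. The resulting contribution is
$$\sum_{d\ge1}\frac1{d!}\int_{W^d}\partial_\theta k_d(u)\,\mathbb E_\theta[\nabla_{u_1}\cdots\nabla_{u_d}F]\,du,$$
where $\nabla_uF$ is the increment of $F$ when an independent $h_s$-cluster is added at $u$. By (6.3), the terms with $d>2n$ sum to $o(1)\|F\|_\infty$. By Lemma A.1, applied conditionally on $N'$, the remaining terms sum to $\mathbb E_\theta[FS_3]$, where
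$$S_3=\sum_{d\le2n}\int_{u_1<\dots<u_d,\ u\in W^d}\partial_\theta k_d\,dB^\circ_{u_1}\cdots dB^\circ_{u_d}.$$

Set $S_\theta=S_1+S_2+S_3$. An ordered $d$-fold integral over $W$ of a translation-invariant kernel $k$ has second moment at most $\nu_s^{-d}|W|\|k\|_2^2$. By (6.3), we may therefore replace $\partial_\theta k_d$ by $K_d/\sqrt T$. By the same bound and (2.1), it suffices to treat kernels $K_d(\cdot,0)$ with bounded support. In that case,
$$\mathbb E_\theta(S_1+S_3)^2=\frac1T\int_W\mathbb E_\theta\big[X_t^2/\lambda^\circ_t\big]dt,$$
where $X_t$ is the variable $X$ computed from $N^\circ$ at time $t$.

The variable $X_t^2/\lambda_t^\circ$ depends on a bounded window, is bounded by a polynomial in the count there, and is continuous in $s$. By the coupling in the Appendix and the first estimate in the proof of Lemma 6.2, its expectation tends to $\|X\|_L^2$ uniformly for $t\in[0,T]$. The interval $[-\sqrt T,0]$ contributes $O(T^{-1/2})$. ∎

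**Conclusion.** Let $F$ be $\sqrt T(\hat\psi_T-\psi(f_{T,0}))$ projected onto $[-\Theta,\Theta]$. Then $(F-\theta)^2$ is at most the loss in the proposition. It is bounded, so Lemma 6.2 allows us to work under $\mathbb E_\theta$.

The density $q(\theta)=\Theta^{-1}\cos^2(\pi\theta/2\Theta)$ vanishes at $\pm\Theta$ and has Fisher information $\pi^2/\Theta^2$. Integrating $\partial_\theta\{q\,\mathbb E_\theta(F-\theta)\}$ and using Lemma 6.3 gives
$$1+o(1)=\int q\,\mathbb E_\theta\big[(F-\theta)(S_\theta+q'/q)\big]d\theta .$$
Since $S_\theta$ is centred, the Cauchy–Schwarz inequality yields
$$1+o(1)\le\big(\|X\|_L^2+\pi^2/\Theta^2\big)\int q\,\mathbb E_\theta(F-\theta)^2\,d\theta .$$
This proves the proposition. ∎

### 6.2. Proof of Theorem 3.1

The lower bound follows from Proposition 3.1 by letting $\Theta\to\infty$ and $\epsilon\to0$. For $\gamma=0$, we also let $n\to\infty$ and use Proposition 2.2.

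For the upper bound, we may assume $V_n(f^0)<\infty$. Since $\mathcal U_\gamma(\delta)$ decreases with $\gamma$, we may also assume $\gamma=1/(2n+2)$. Fix $\epsilon\in(0,1/4)$ and $\Phi=\sum_dI_d(\kappa_d)$ as in (2.3), with $\mathbb E_0[\lambda_0\Phi^2]\le V_n(f^0)+\epsilon$.

Here and in Section 7, the objects $R,G,b,\Gamma_d$ and $\kappa[\cdot]$ refer to $f^0$. The true parameter is $f\in\mathcal U_\gamma(\delta)$, with $\delta$ small. Constants may depend on $\epsilon$ and $\Phi$, but not on $T$, $\delta$ or $f$.

**The statistics.** A *test kernel of level* $j\in\{0,1,\dots\}$ is a kernel $\kappa[1_I]$ from (5.4), where $I\subset(j,j+1]$ is an interval. We also regard the kernels $\kappa_d$ of $\Phi$ as test kernels of level $0$. Fix an integer $L_0\geq1$ such that every kernel of level $j$ vanishes when $u_1<-j-L_0$.

Let $\ell=\lfloor\epsilon T\rfloor$, $T'=T-2\ell$ and $\mathcal B=\{h'\ge0:\|h'-h^0\|_{(\gamma)}\le2\delta\}$. For $h'\in\mathcal B$ and $m>0$, the residual measure is
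$$M^{h',m}=(\delta_0-h')*(N-m\,dt),$$
so that $M^{h,\mu}=M$. For a test kernel of order $d$, define
$$\hat Q(\kappa;h',m)=\frac1{T'}\int1_{(2\ell,T]}(u_{d+1})\,\kappa(u_1-u_{d+1},\dots,u_d-u_{d+1})\prod_{i=1}^{d+1}M^{h',m}(du_i),$$
and put $Q(\kappa;h')=\mathbb E_f\hat Q(\kappa;h',\mu)$. The statistic $\hat Q$ is observable when $h'$ is supported in $[0,\ell]$ and $j\le\ell-L_0$.

Let $\hat\mu$ be the projection of $N([0,T])/T$ onto the closed interval of mean intensities of $\mathcal U_\gamma(\delta)$. Finally, define the weak norm
$$\|g\|_w=\sup_{j\ge0}\ \sup_{I\subset(j,j+1]}(1+j)^{-\gamma}\Big|\int_Ig\Big|,$$
where $I$ ranges over intervals. The following three lemmas are proved in Section 7. In each, $\kappa$ is a test kernel of order $d$ and level $j$.

**Lemma 6.4.** *Let $h'\in\mathcal B$ agree with $h$ on $[0,\ell']$, where $\ell'\ge\max(\ell/2,j+L_0)$. Then $|Q(\kappa;h')|\lesssim\delta T^{-1/2}$.*

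**Lemma 6.5.** *For $h',h''\in\mathcal B$ and $g=h'-h''$,*
$$\big|Q(\kappa;h')-Q(\kappa;h'')+\langle\Gamma_d\kappa,G\rangle\big|\lesssim\delta(1+j)^\gamma\|g\|_w .$$
*If $|m-\mu|\lesssim\delta$, then $|\mathbb E_f\hat Q(\kappa;h',m)-Q(\kappa;h')|\lesssim\delta|m-\mu|$.*

**Lemma 6.6.** *There is a variable $\Xi\ge T^{-1/2}$ with $\mathbb E_f\Xi^2\lesssim1/T$ such that, simultaneously for all $\kappa$ and all $h'\in\mathcal B$,*
$$|\hat Q(\kappa;h',\hat\mu)-Q(\kappa;h')|\lesssim(1+j)^\gamma\,\Xi,$$
$$|\hat Q(\kappa;h',\hat\mu)-Q(\kappa;h')-\hat Q(\kappa;h,\mu)|\lesssim\delta(1+j)^\gamma\,\Xi .$$

**The preliminary estimator.** Consider the nonnegative $h'$ supported in $[0,\ell]$ with $\|h'-h^0\|_{(\gamma)}\le\delta$. Let $\hat h$ minimize, within $1/T$, the criterion
$$\mathcal D(h')=\max_{j\le\ell-L_0}\ \sup_{I\subset(j,j+1]}(1+j)^{-\gamma}\big|\hat Q(\kappa[1_I];h',\hat\mu)\big|$$
over this set. The criterion is continuous in $L_1$, so $\hat h$ can be chosen measurably from a countable dense subset. Comparing with $h1_{[0,\ell]}$ and using Lemmas 6.4 and 6.6 gives $\mathcal D(\hat h)\lesssim\Xi$.

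For an integer $\ell'\in[\ell/2,\ell]$, let $g=(\hat h-h)1_{[0,\ell']}$, and write $e(\ell')=\|(\hat h-h)1_{[0,\ell']}\|_w$. The function $h''=\hat h-g$ lies in $\mathcal B$ and agrees with $h$ on $[0,\ell']$. Since $\Gamma_n\kappa[1_I]=1_I$, the three lemmas give
$$\|G1_{[0,\ell'-L_0]}\|_w\lesssim\Xi+\delta e(\ell').$$
The relation $g=G-h^0*G$ is causal, so $e(\ell'-L_0)$ obeys the same bound. For small $\delta$, therefore,
$$e(\ell'-L_0)\le C\Xi+\tfrac12e(\ell').$$
Iterate this $k=\lfloor\ell/2L_0\rfloor$ times, starting from $e(\ell)\le2\delta$. With $\ell_1=\ell-kL_0\ge\ell/2$, we get
$$e(\ell_1)\lesssim\Xi+2^{-k}\lesssim\Xi . \tag{6.4}$$

**The one-step correction.** Define
$$\hat\psi_T=\int a\hat h+\sum_d\hat Q(\kappa_d;\hat h,\hat\mu).$$
Take $g=(\hat h-h)1_{[0,\ell_1]}$. For large $T$,
$$\sum_d\langle\Gamma_d\kappa_d,G\rangle=\langle b,G\rangle=\int a(\hat h-h).$$
Lemmas 6.4 and 6.5 and the bound (6.4) then give $\sum_dQ(\kappa_d;\hat h)=-\int a(\hat h-h)+O(\delta\Xi)$. By Lemma 6.6,
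$$\hat\psi_T-\psi(f)=\frac1{T'}\int_{2\ell}^T\Phi_t\,dM_t+O(\delta\Xi),$$
where $\Phi_t$ is $\sum_dI_d(\kappa_d)$ computed under $f$ and shifted to time $t$.

The first term has second moment $\mathbb E_f[\lambda_0\Phi_0^2]/T'$. By (A.3),
$$\lim_{\delta\to0}\limsup_{T\to\infty}\mathcal R_T(\gamma,\delta)\le\frac{V_n(f^0)+\epsilon}{1-2\epsilon}.$$
Letting $\epsilon\to0$ completes the proof. ∎

### 6.3. Proof of Corollary 3.1

We use a category argument in the tradition of [12]. For $\Theta,v>0$ and $k\in\mathbb N$, let
$$E(\Theta,v,k)=\Big\{f\in\mathcal F_\gamma^\infty:\ \mathbb E_f\big[T(\hat\psi_T-\psi(f))^2\wedge4\Theta^2\big]\le v\ \text{ for all }T\ge k\Big\}.$$
This set is closed, because the law of $N|_{[0,T]}$ is continuous in total variation. By smooth truncation, the parameters satisfying (A) are dense in $\mathcal F_\gamma^\infty$. By Proposition 3.1, such a parameter $f^0$ is not interior to $E(\Theta,v,k)$ if
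$$v<\big(V_n(f^0)^{-1}+\pi^2/\Theta^2\big)^{-1}\quad\text{for some }n\text{ with }\gamma<1/(2n). \tag{6.5}$$

*Assertion 1.* By Proposition 2.2 and (5.5), there are $v>0$ and a neighbourhood $O$ of $(1,0)$ with the following properties: $V_1\le v$ on $O$, and $V_2\ge6v$ at the points of $O$ that satisfy (A).

Take $\Theta^2=6\pi^2v$. By (6.5), each $E(\Theta,2v,k)\cap O$ is nowhere dense. The union of these sets contains every $f\in O$ at which the limit law is $\mathcal N(0,V_1(f))$. Under the BvM property, the posterior median has this limit law.

*Assertion 2.* Here $\gamma=0$, so every $n$ is allowed in (6.5), and $V_n(f^0)\to\infty$. Hence each $E(k,k^2/20,k)$ is nowhere dense. If $\sqrt T(\hat\psi_T-\psi(f))$ is bounded in probability, then $f$ belongs to these sets for large $k$. ∎

## 7. Proofs of the technical lemmas

For a test kernel of order $d$ and level $j$, put
$$\tilde\kappa(u)=1_{(0,1]}(u_{d+1})\,\kappa(u_1-u_{d+1},\dots,u_d-u_{d+1}).$$
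Uniformly over test kernels, $\tilde\kappa$ is bounded and has bounded variation in each variable. It is supported in a product of intervals of bounded length, lying within $C(1+j)$ of the origin. By stationarity,
$$Q(\kappa;h')=\mathbb E_f\int\tilde\kappa\prod_iM^{h',\mu}(du_i).$$

### 7.1. Proof of Lemma 6.4

We have $M^{h',\mu}(du)=dM_u+Z_u\,du$, where $Z=(h-h')*(N-\mu\,dt)$. The variable $Z_u$ depends only on points before $u-\ell'$. On the support of $\tilde\kappa$, we have $u_1<\dots<u_{d+1}\le u_1+\ell'$. Thus every $Z_{u_i}$ is $\mathcal G_{u_1-}$-measurable.

Expand the product. Any term containing a factor $dM$ is the integral of a predictable process against its last such factor, so it has mean zero. Only $\mathbb E_f\int\tilde\kappa\prod_iZ_{u_i}\,du$ remains.

For intervals $I$ of bounded length, Minkowski's inequality and (A.2) give $\|\int_I|Z|\|_{L_{d+1}(\mathbb P_f)}\lesssim\|h-h'\|_1$. By Hölder's inequality,
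$$|Q(\kappa;h')|\lesssim\|h-h'\|_1^{d+1}\le(3\delta\ell'^{-\gamma})^{d+1}\lesssim\delta T^{-1/2},$$
since $d\ge n$ and $(n+1)\gamma=1/2$. ∎

### 7.2. Proof of Lemma 6.5

For a signed measure $c$ on $[0,\infty)^k$, let $|c|_\gamma=\int(1+\max_iy_i)^\gamma|c|(dy)$. We first show that the measures of (A.1) satisfy
$$|c_k^f-c_k^{f^0}|_\gamma\lesssim\delta,\qquad|c_k^f|_\gamma\lesssim1 . \tag{7.1}$$

Obtain both clusters by thinning a cluster $\bar{\mathcal C}$ with kernel $\bar h=h\vee h^0$. An edge of length $y$ is *discordant*, that is, kept in only one of them, with probability $|h-h^0|(y)/\bar h(y)$. Without discordant edges, the two clusters coincide. All other edges have length at most $A$. So if a discordant edge exists,
$$(1+\max\bar{\mathcal C})^\gamma\le(2+A|\bar{\mathcal C}|)\sum_{\text{discordant edges}}(1+y)^\gamma .$$
Given the genealogy, the edge lengths are independent with density $\bar h/\bar\rho$, where $\bar\rho=\int\bar h$. Hence
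$$|c_k^f-c_k^{f^0}|_\gamma\lesssim|\nu-\nu^0|+\mathbb E\big[|\bar{\mathcal C}|^{k+1}(|\bar{\mathcal C}|-1)\big]\frac{|h-h^0|_\gamma}{\bar\rho}\lesssim\delta,$$
because the expectation is $O(\bar\rho)$. The second term is absent if $\bar\rho=0$. Since $|c_k^{f^0}|_\gamma<\infty$, this proves (7.1).

For finite signed measures $\sigma_1,\dots,\sigma_{d+1}$, let
$$\mathcal Q_f(\sigma_1,\dots,\sigma_{d+1})=\mathbb E_f\int\tilde\kappa\prod_i\big(\sigma_i*(N-\mu\,dt)\big)(du_i).$$
By the moment–cumulant formula, this is a sum over the partitions of $\{1,\dots,d+1\}$ without singletons. A partition with blocks $P$ contributes
$$\int\tilde\kappa\big((t_{P(i)}+y_i+x_i)_i\big)\prod_Pdt_P\,c^f_{|P|}(dy_P)\prod_i\sigma_i(dx_i), \tag{7.2}$$
where $P(i)$ is the block containing $i$. The support of $\tilde\kappa$ confines each $t_P$ to an interval of bounded length. So (7.2) is bounded by $C\prod_P|c_{|P|}^f|_0\prod_i|\sigma_i|_0$.

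Suppose now that $\sigma_i=g(x)\,dx$, and integrate in $x_i$ first. Each block contains an index other than $i$, so each $t_P$ is still confined. Choose $i'\ne i$ in $P(i)$. Then $x_i$ ranges over an interval of bounded length, on which
$$|x_i|\le C(1+j)+\max y_{P(i)}+x_{i'}.$$
Integrate by parts, using the bounded variation of $\tilde\kappa$. This bounds (7.2) by
$$C(1+j)^\gamma\|g\|_w\prod_P|c^f_{|P|}|_\gamma\prod_{l\ne i}|\sigma_l|_\gamma . \tag{7.3}$$
Both bounds hold for arbitrary signed measures in place of the $c^f_{|P|}$.

Let $\sigma'=\delta_0-h'$ and $\sigma''=\delta_0-h''$. Telescoping gives
$$Q(\kappa;h')-Q(\kappa;h'')=-\sum_i\mathcal Q_f(\sigma',\dots,\sigma',g,\sigma'',\dots,\sigma''),$$
with $g$ in position $i$. Replace $\sigma'$ and $\sigma''$ by $\delta_0-h^0$, and $c^f$ by $c^{f^0}$, one factor at a time. By (7.1) and (7.3), the error is $O(\delta(1+j)^\gamma\|g\|_w)$.

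After this replacement, the terms with $i\le d$ end with a martingale factor and vanish. The term with $i=d+1$ equals $\mathbb E_0[I_d(\kappa)X_g]=\langle\Gamma_d\kappa,G\rangle$. This proves the first assertion.

For the second, write $M^{h',m}=M^{h',\mu}+z\,dt$, where $z=(\mu-m)(1-\int h')$. Then $\mathbb E_f\hat Q$ is a polynomial in $z$ with constant term $Q$. Its coefficients are forms of the type (7.2), so they are bounded. The linear coefficient is a sum of expectations of strictly ordered $d$-fold integrals against $M^{h',\mu}$. These vanish when $(f,h')=(f^0,h^0)$, so they are $O(\delta)$ by multilinearity. The difference is therefore $O(\delta|z|+z^2)$. ∎

### 7.3. Proof of Lemma 6.6

Let $p=1+2/\gamma>4$. For $x\ge0$, let $N^x$ be $N$ shifted by $x$. Add a symbol $\partial$, and let $N^\partial$ be Lebesgue measure. For $x\in([0,\infty)\cup\{\partial\})^{d+1}$, let $S_x(\kappa)$ be $T'\hat Q$ with the $i$th residual measure replaced by $N^{x_i}$. In this proof, $\|\cdot\|_p$ applied to a random variable is the $L_p(\mathbb P_f)$ norm.

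We claim that, uniformly in $x$ and $j$,
$$\Big\|\sup_{\kappa}|S_x(\kappa)-\mathbb E_fS_x(\kappa)|\Big\|_p\lesssim\sqrt T, \tag{7.4}$$
where the supremum is over the test kernels of order $d$ and level $j$.

*A moment bound.* First take a single kernel $\kappa\ge0$, bounded by $C$, whose gaps $u_{i+1}-u_i$ are restricted to intervals of bounded length. Then $S=S_x(\kappa)$ depends only on $N$ in a set $W_x$ of measure $O(T)$. Also, $\mathbb E_fS=Tv$ with $v\lesssim1$.

Assign each cluster uniformly at random to one of $\lceil T\rceil$ classes. This writes $N$ as a sum of independent Hawkes processes $N_i$ with background rate $\nu/\lceil T\rceil$. By (A.2), the counts $N_i(W_x)$ have bounded moments of every order.

Let $D_i\ge0$ be the decrease of $S$ when $N_i$ is removed. A tuple involves at most $d+1$ classes, so $\sum_iD_i\le(d+1)S$. Moreover, $D_i$ is bounded by a sum, over the points of $N_i$ in $W_x$, of products of counts in intervals of bounded length. Conditioning on $N_i$ shows that $D_i$ has bounded moments of every order.

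Let $\mathbb E_i$ denote conditional expectation given $N_1,\dots,N_i$. The martingale differences of $S$ are $(\mathbb E_i-\mathbb E_{i-1})D_i$. We use Burkholder's square function inequality [5] and Stein's inequality [24],
$$\Big\|\Big(\sum_i(\mathbb E_iY_i)^2\Big)^{1/2}\Big\|_p\le C_p\Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_p .$$
They give the following bound of Efron–Stein type (compare [3]):
$$\|S-\mathbb E_fS\|_p\lesssim\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_p\lesssim\Big\|S^{1/4}\Big(\sum_iD_i^3\Big)^{1/4}\Big\|_p\lesssim(T\|S\|_p)^{1/4}.$$
Since $\|S\|_p\le Tv+\|S-\mathbb E_fS\|_p$, it follows that
$$\|S-\mathbb E_fS\|_p\lesssim T^{1/2}v^{1/4}+T^{1/3}. \tag{7.5}$$
Taking positive and negative parts, this handles the finitely many kernels of $\Phi$.

*The supremum over intervals.* The map $r\mapsto\mathbb E_fS_x(\kappa[r])/T$ is a measure of bounded mass on $(j,j+1]$. The functions $1_{(j,y)}+z1_{\{y\}}$, $z\in[0,1]$, form a totally ordered family. Use them to divide this mass into $2^k$ equal parts, in a nested way, for $k\le k_*$, where $2^{k_*}\asymp\sqrt T$.

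By (7.5) and dyadic chaining, the maximal deviation over the division points has $L_p$ norm at most
$$C\sum_{k\le k_*}2^{k/p}\big(T^{1/2}2^{-k/4}+T^{1/3}\big)\lesssim\sqrt T .$$
The indicator of any initial segment lies between two consecutive division points. By monotonicity, this adds at most $CT2^{-k_*}\lesssim\sqrt T$. Every interval is a difference of two initial segments, so (7.4) follows.

*Uniformity in $h'$.* Let $\omega=\delta_\partial+\delta_0+(1+x)^{-2}dx$. Then $M^{h',m}=\int N^x\zeta(x)\,\omega(dx)$, where
$$\zeta(\partial)=-m\Big(1-\int h'\Big),\qquad\zeta(0)=1,\qquad\zeta(x)=-(1+x)^2h'(x)\quad(x>0).$$
The exponent conjugate to $p$ is $p'=1+\gamma/2$, and
$$\int|g|^{p'}(1+x)^{2p'-2}\,dx\le\|g\|_{(\gamma)}^{p'}.$$
So $\zeta$ is bounded in $L_{p'}(\omega)$, and it changes by $O(\delta)$ when $(h',\hat\mu)$ is replaced by $(h,\mu)$. Define
$$\Xi=T^{-1/2}+|\hat\mu-\mu|+\frac1T\Big(\sum_{d,j}(1+j)^{-\gamma p}\int\sup_\kappa|S_x(\kappa)-\mathbb E_fS_x(\kappa)|^p\,\omega^{\otimes(d+1)}(dx)\Big)^{1/p}.$$
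Only finitely many orders $d$ occur, and $\gamma p>1$. So (7.4) and (A.2) give $\mathbb E_f\Xi^2\lesssim1/T$.

Hölder's inequality in $x$ now gives both assertions with $Q(\kappa;h')$ replaced by $\mathbb E_f\hat Q(\kappa;h',m)$ evaluated at $m=\hat\mu$. Here we use $\mathbb E_f\hat Q(\kappa;h,\mu)=0$. The second assertion of Lemma 6.5 bounds the error of this replacement by $C\delta\Xi$. ∎

## Appendix: Cluster representation

By [15], $N$ is a superposition of independent clusters attached to a Poisson process of immigrants of rate $\nu$. A cluster $\mathcal C$ contains its root, and each of its points has children at lags forming a Poisson process of intensity $h$. Its size has an exponential moment, uniformly for $\rho$ bounded away from $1$.

**Cumulants.** The $k$th cumulant measure of $N$ is given by
$$F\mapsto\iint F(t+y_1,\dots,t+y_k)\,dt\,c_k(dy),\qquad c_k=c_k^f=\nu\,\mathbb E[\mathcal C^{\otimes k}], \tag{A.1}$$
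where $\mathcal C$ is viewed as a counting measure; see [11, Section 6.3]. In particular, for $\varphi\ge0$,
$$\operatorname{cum}_k\Big(\int\varphi\,dN\Big)\le\nu\,\|\varphi\|_\infty^{k-1}\|\varphi\|_1\,\mathbb E|\mathcal C|^k . \tag{A.2}$$
So $\lambda_0$ and the counts in intervals of bounded length have moments of every order, locally uniformly in $f\in\mathcal F_0$.

**Coupling.** Processes with nearby parameters $f,f'\in\mathcal F_0$ can both be obtained by thinning the process with parameter $f\vee f'$. Then $\mathbb E|\lambda_t-\lambda'_t|$ and the intensity of $|N-N'|$ are both at most $2\mu(f\vee f')-\mu(f)-\mu(f')$. This bound tends to zero as $f'\to f$. Hence the law of $N$ on a bounded interval is continuous in total variation.

Together with the moment bounds, this shows that, for fixed bounded kernels with bounded support,
$$f\mapsto\mathbb E_f\Big[\lambda_0\Big(\sum_{d\le d_*}I_d(\kappa_d)\Big)^2\Big]\quad\text{is continuous on }\mathcal F_0 . \tag{A.3}$$

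**Lemma A.1.** *Let $N$ be a Hawkes process started empty on a bounded interval $W$. Let $\nabla_uF$ be the increment of $F(N)$ when an independent cluster rooted at $u$ is added. For bounded $F$ and bounded symmetric $k$,*
$$\frac1{d!}\int_{W^d}k(u)\,\mathbb E[\nabla_{u_1}\cdots\nabla_{u_d}F]\,du=\mathbb E\Big[F\int_{u_1<\dots<u_d,\ u\in W^d}k\,dB_{u_1}\cdots dB_{u_d}\Big].$$

*Proof.* Mark each point as an immigrant or an offspring. The likelihood of the marked process is proportional to $e^{-\int_W\lambda}$ times one factor for each point. That factor is $\nu$ for an immigrant and $\lambda_t-\nu$ for an offspring. So, given $N$, the points are immigrants independently, with probabilities $\nu/\lambda_t$.

The multivariate Mecke formula [20, Chapter 4] for the immigrants therefore gives
$$\int_{W^d}k(u)\,\mathbb EF\Big(N+\sum_i\mathcal C_{u_i}\Big)du=\mathbb E\Big[F(N)\sum_{u_1,\dots,u_d\in N\text{ distinct}}\frac{k(u)}{\lambda_{u_1}\cdots\lambda_{u_d}}\Big].$$
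Apply this to every subset of the variables and sum with alternating signs. Since $dB=dN/\lambda-dt$, the result follows. ∎
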